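# Euclidean Distance-based Flow Matching Amplifies Fine-Scale Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching can be trained with the Euclidean distance in place of its square. The optimal velocity is then a conditional geometric median, which is known to suppress a remote contaminating point. We ask how this method behaves under the least favorable contamination, and find that it is less robust than standard Flow Matching. In dimension $n\ge2$ it multiplies small, rapid oscillations of the target density by exactly $n/(n-1)$. As a result, for every target in a dense class of smooth densities, the maximum total variation bias at contamination level $\epsilon$ is at least $1-(1-\epsilon)^{(n+1)/(n-1)}$. For the squared loss it is at most $\epsilon$. The same result holds, with an explicit exponent, for a class of convex robust losses that includes the Huber losses. Over Gaussian targets, the maximum bias of the Euclidean method equals one for every $\epsilon>0$ in every dimension, so its total variation breakdown point is zero. Finally, for a standard Gaussian target we prove that early stopping gives stability uniformly over the contamination, at a rate that is sharp in dimension one.

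## 1 Introduction

Flow Matching (FM) (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023) generates samples by transporting Gaussian noise along a vector field fitted by regression. With the squared loss, the optimal field reproduces the training distribution. If a proportion $\epsilon$ of that distribution is contamination, the generated distribution therefore moves by at most $\epsilon$ in total variation.

Heilmann and Ochs (2026) remove the square from the loss. Their motivation is the high breakdown point of the geometric median, which becomes the regression target. They prove a Wasserstein improvement when the contamination is a sufficiently distant point. Robust procedures, however, are traditionally judged by their least favorable contamination (Huber, 1964). How far can contamination move the distribution that this method generates, and is it less than the $\epsilon$ of standard FM?

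We show that it is more. The harmful contamination lies inside the clean distribution and varies on a short length scale. The conditional mean responds to such a variation only when the noise level has dropped to about that scale. A robust loss gives extra weight to endpoints near the current prediction. It therefore responds earlier and pulls trajectories toward the local peaks for longer.

Specifically, we compute the exact gain $\kappa$ with which a convex loss transmits small, rapid oscillations, and show that downweighting large residuals forces $\kappa>1$. Stacking many scales turns this into a maximum bias of at least $1-(1-\epsilon)^{2\kappa-1}$. For the one-dimensional median the gain is infinite, and one oscillation of arbitrarily small amplitude concentrates the output near a lattice. We then bound the bias of a sampler that is stopped early.

### 1.1 Related Work

The closest work is Heilmann and Ochs (2026), whose distributional guarantees concern point-mass contamination. They note that the median need not help in every setting, and observe worse results under blur. Pseudo-Huber and coordinatewise absolute losses are used by Khrapov et al. (2024) and Song et al. (2025). Kurucu et al. (2026) find empirically that absolute and Huber losses give FM little protection on a two-dimensional benchmark. Li and Dong (2026) study redescending losses and leave a breakdown analysis open. Their losses are not convex and are not covered here.

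Barnes et al. (2023) characterize the priors with a linear conditional median. They already use Gaussians modulated by a cosine, and the Fourier transform of $\operatorname{sgn}(u)e^{-u^2/2}$, at one fixed noise level. Our results concern the effect accumulated over all noise levels. Scarvelis and Solomon (2025) study the sensitivity of standard diffusion models to their data.

We borrow three techniques. The two-scale limit comes from periodic homogenization (Bensoussan et al., 1978). Our multiscale contaminations are classical Riesz products (Zygmund, 1959). The comparison of continuity equations in Theorem 4.5 is a one-sided, truncated variant of the one in Huang et al. (2024).

## 2 Technical Background

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. For independent $X_0\sim\varphi$ and $X_1\sim f$, put
$$s=1-t,\qquad X_t=sX_0+tX_1,\qquad V=X_1-X_0 .$$
The pair $(X_t,V)$ has density $j_t(x,v)=\varphi(x-tv)f(x+sv)$. The population-optimal field for a loss $\ell$ is
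$$v_t(x)=\operatorname*{arg\,min}_{b}\int \ell(v-b)\,j_t(x,v)\,dv. \tag{1}$$
For a target $P$, let $\rho_t[P]$ be the law of $Z_t$, where $\dot Z_t=v_t(Z_t)$ and $Z_0\sim\varphi$. The generated distribution is $\rho[P]=\rho_1[P]$. A hat denotes the first coordinate, $\hat y=\langle y,e_1\rangle$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### 2.1 Robust regression objectives

A *loss* is a convex function $\ell:\mathbb R^n\to[0,\infty)$ that is even in each coordinate and tends to infinity at infinity. We require its almost everywhere defined gradient $\psi$ to satisfy $\|\psi(v)\|\le C(1+\|v\|)$. Several results also assume that, for some $\beta\in(0,1]$ and all $0<h\le1$,
$$\sup_x\int_{\|v-x\|\le1}\|\psi(v+he_1)-2\psi(v)+\psi(v-he_1)\|\,dv\le Ch^{1+\beta}. \tag{2}$$
Define the *weight* $w(v)=\hat\psi(v)/\hat v\ge0$ and the *gain*
$$\kappa=\frac{\mathbb E[w(G)]}{\mathbb E[\hat G^2w(G)]},\qquad G\sim\varphi. \tag{3}$$

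We call $\ell$ *downweighting* if $w$ is nonincreasing in $|\hat v|$ and is not almost everywhere a function of the other coordinates alone. Chebyshev's covariance inequality, applied conditionally on those coordinates, then gives $\kappa>1$. The squared loss has $\kappa=1$.

**Lemma 2.1.** *The loss $\|v\|^p$ with $1\le p<2$ and $n+p>2$ is downweighting, satisfies (2), and has $\kappa=n/(n+p-2)$. The Huber and pseudo-Huber losses, applied to the norm or to each coordinate, are also downweighting and satisfy (2).*

Thus the Euclidean loss has gain $n/(n-1)$. For $n=1$ its gain is infinite, and we treat that case separately.

### 2.2 Discussion of mathematical details

Proofs are collected in Appendix A. Fix a nondegenerate Gaussian density $g$ with mean $\mu$ and covariance $\Sigma$. A distribution is *regular* if its density is $Fg$, where $F$ and all its derivatives are bounded and $\inf F>0$. When the clean target is Gaussian, we take $g$ to be its density.

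For the target $g$, the law of $V$ given $X_t=x$ is $\mathcal N(c_t(x),\Sigma_t)$, where
$$\Sigma_t=(t^2I+s^2\Sigma^{-1})^{-1},\qquad c_t(x)=\Sigma_t\big(tx-s\Sigma^{-1}(x-\mu)\big).$$
Note that $\Sigma_1=I$ and $c_t(x)=x+O(s(1+\|x\|))$. Let $\varphi_t$ be the density of $\mathcal N(0,\Sigma_t)$, and set
$$m_t(x)=x+sc_t(x),\qquad M(q)=\operatorname*{arg\,min}_b\int\ell(u-b)q(u)\,du .$$
For a regular target, (1) becomes
$$v_t(x)=c_t(x)+M(q_{t,x}),\qquad q_{t,x}(u)=\varphi_t(u)F(m_t(x)+su). \tag{4}$$
Since $M(\varphi_t)=0$, every loss reproduces Gaussian targets, as Heilmann and Ochs show for the Euclidean loss.

**Lemma 2.2.** *For every loss and regular target, $v$ is smooth on $[0,1]\times\mathbb R^n$ and uniformly Lipschitz in $x$, and $\|v_t(x)-c_t(x)\|\le Cs$. Moreover,*
$$I+s\,Dv_t(x)=t\,H^{-1}S, \tag{5}$$
*where $H$ is the Hessian of the objective in (1) at $b=v_t(x)$, and $S=\int\psi(v-b)(v-b)^\top j_t(x,v)\,dv$.*

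All flows below are therefore diffeomorphisms, and all generated distributions have densities.

## 3 Fine-Scale Characterization

Let $P$ be regular, and let $a:\mathbb R^n\to[-\frac12,\frac12]$ have bounded derivatives of all orders. We perturb $P$ at frequency $k$:
$$P_k(dy)\propto\big(1+a(y)\cos k\hat y\big)P(dy).$$
For large $k$, the position of a generated sample within one period follows a law that depends only on the loss and the local amplitude.

**Theorem 3.1.** *Let $\ell$ satisfy (2). Then $\kappa<\infty$, and there are maps $\Phi_\alpha:\mathbb T\to\mathbb T$ for $|\alpha|\le\frac12$, jointly continuous and depending only on $\ell$, with the following properties. Uniformly in $\theta$,*
$$\Phi_\alpha(\theta)=\theta-\kappa\alpha\sin\theta+O(\alpha^2). \tag{6}$$
*If $Y_k\sim\rho[P_k]$, $Y\sim\rho[P]$, and $\Theta$ is uniform on $\mathbb T$ and independent of $Y$, then*
$$(Y_k,\;k\hat Y_k \bmod 2\pi)\longrightarrow\big(Y,\;\Phi_{a(Y)}(\Theta)\big)\quad\text{in law as }k\to\infty .$$

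### 3.1 Comparison with standard Flow Matching

To first order in $\alpha$, the map (6) sends the uniform law to the density $1+\kappa\alpha\cos\theta$. An oscillation of amplitude $\alpha$ in the data thus has amplitude $\kappa\alpha$ in the output. This already reverses the Wasserstein comparison that Heilmann and Ochs prove for point masses.

**Corollary 3.2.** *Let $\ell$ satisfy (2), let $P=\mathcal N(0,I_n)$, and let $a\equiv\alpha>0$. Then*
$$\liminf_{k\to\infty}\frac{W_1(\rho[P_k],P)}{W_1(P_k,P)}\ge\kappa-O(\alpha).$$

## 4 Robustness analysis

An *$\epsilon$-contamination* of a regular $P$ is a mixture $P^{\rm cont}=(1-\epsilon)P+\epsilon Q$ with $Q$ regular. Every regular distribution whose density with respect to $P$ has infimum above $1-\epsilon$ is of this form. In particular, $P_k$ with $a\equiv\epsilon/2$ is an $\epsilon$-contamination.

With $\operatorname{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$, define the *maximum bias*
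$$B(P,\epsilon)=\sup_Q\operatorname{TV}\big(\rho[P^{\rm cont}],\rho[P]\big).$$
For standard FM, $B(P,\epsilon)\le\epsilon$. We speak of *breakdown* when the bias reaches one.

### 4.1 Maximum bias of downweighting losses

Our main result applies to every regular clean target and every contamination level.

**Theorem 4.1.** *Let $\ell$ be downweighting and satisfy (2). For every regular $P$ and $0<\epsilon<1$,*
$$B(P,\epsilon)\ge1-(1-\epsilon)^{2\kappa-1}>\epsilon .$$
*For the Euclidean loss with $n\ge2$, the exponent is $(n+1)/(n-1)$.*

The proof gives the same bound if the bias is measured from $P$ instead of $\rho[P]$. If the clean target itself has fine structure, these losses break down at every contamination level.

**Theorem 4.2.** *Let $\ell$ be downweighting and satisfy (2). For all $\epsilon,\delta\in(0,1)$ there are a regular $P$ and an $\epsilon$-contamination $P^{\rm cont}$ such that any two of $P$, $\rho[P]$ and $\rho[P^{\rm cont}]$ have total variation distance at least $1-\delta$.*

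### 4.2 Breakdown and early stopping for the geometric median

For the one-dimensional median, a single frequency suffices.

**Theorem 4.3.** *Let $n=1$, $\ell=|\cdot|$ and $a\equiv\alpha\in(0,\frac12]$. For every regular $P$, the samples $Y_k\sim\rho[P_k]$ satisfy*
$$\operatorname{dist}(kY_k,2\pi\mathbb Z)\to0\quad\text{in probability}.$$
*Consequently $B(P,\epsilon)=1$ for all $\epsilon\in(0,1)$.*

So the density can change by less than one percent at every point while almost all generated samples move to the crests of the oscillation. This gives breakdown in every dimension, even among targets that are reproduced exactly without contamination.

**Corollary 4.4.** *Let $n\ge1$ and $\epsilon\in(0,1)$. For the Euclidean loss, the supremum of $B(P,\epsilon)$ over nondegenerate Gaussian $P$ is one. For the coordinatewise absolute loss, $B(\mathcal N(0,I_n),\epsilon)=1$.*

The collapse develops close to $t=1$. To quantify this, let $B_t(P,\epsilon)$ be the supremum of $\operatorname{TV}(\rho_{t'}[P^{\rm cont}],\rho_{t'}[P])$ over regular $Q$ and $t'\le t$.

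**Theorem 4.5.** *Let $\ell=\|\cdot\|$ and $P=\mathcal N(0,I_n)$. For $0<\epsilon\le\frac12$ and $t<1$,*
$$B_t(P,\epsilon)\le C_n\,\epsilon\Big(\log\tfrac1{1-t}+\sqrt{\log\tfrac1\epsilon}\Big).$$
*If $n=1$, $\epsilon$ is sufficiently small and $1-t\le\epsilon^4$, then also $B_t(P,\epsilon)\ge c\min\{1,\epsilon\log\frac1{1-t}\}$ for an absolute constant $c>0$.*

### 4.3 Discussion and Limitations

The results concern population-optimal fields and the deterministic sampler. Our contaminations use high frequencies, which a trained network may not resolve, and they move samples only by short distances. Breakdown in total variation therefore does not imply a large Wasserstein error.

The Euclidean gain approaches one as $n$ grows, whereas the gain of a coordinatewise loss is independent of $n$. Theorem 4.1 is a lower bound, and we do not claim equality. We leave open whether $B(P,\epsilon)=O(\epsilon)$ for a fixed regular $P$ when $\kappa<\infty$.

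## 5 Conclusion

Downweighting large residuals amplifies fine variations of the target density by the explicit factor (3). In maximum total variation bias, this makes the Euclidean, Huber and pseudo-Huber objectives strictly worse than the squared objective at every regular target. The breakdown point of the geometric median does not pass to the generated distribution. At the standard Gaussian target, stopping early limits the bias, with a logarithmic dependence on the remaining noise level.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been independently checked.

## A Proofs

We recall each statement briefly before proving it. Four auxiliary results, Lemmas A.1–A.4, follow the main proofs.

**Lemma (2.1).** *The listed losses are downweighting and satisfy (2), and $\|v\|^p$ has gain $n/(n+p-2)$.*

*Proof.* Up to scaling, the weights are $r^{p-2}$, $\min(1,1/r)$ and $(1+r^2)^{-1/2}$, with $r=\|v\|$ or $r=|\hat v|$. All are downweighting. The gain follows from $\mathbb E\|G\|^p=(n+p-2)\mathbb E\|G\|^{p-2}$ and rotational symmetry.

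For $\|v\|^p$, the integrand in (2) is $O(h^{p-1})$ on $\{\|v\|\le2h\}$ and $O(h^2\|v\|^{p-3})$ elsewhere. The integral is thus $O(h^{n+p-1}+h^2\log(2/h))$. For pseudo-Huber losses the integrand is $O(h^2)$. For Huber losses it is $O(h)$ on a set of measure $O(h)$ and $O(h^2)$ elsewhere. ∎

**Lemma (2.2).** *The field is smooth, uniformly Lipschitz, within $Cs$ of $c_t$, and satisfies (5).*

*Proof.* Apply Lemma A.1 to the pairs $(q_{t,x},q_{t,x'})$ and $(q_{t,x},F(m_t(x))\varphi_t)$. This gives the two bounds. The objective $\int\ell(u)j_t(x,b+u)\,du$ is smooth in $(b,t,x)$ and has a positive definite Hessian in $b$, so $v$ is smooth.

We have $H=-\int\psi(v-b)(\nabla_vj_t)^\top dv$. Differentiating the optimality condition $\int\psi(v-b)j_t\,dv=0$ in $x$ gives
$$H\,Dv_t=\int\psi(v-b)(\nabla_xj_t)^\top dv .$$
Direct calculation shows that $s\nabla_xj_t=\nabla_vj_t-(x-tv)j_t$. Substituting this and using the optimality condition again yields $sH\,Dv_t=-H+tS$. ∎

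**Theorem (3.1).** *The generated phase converges to $\Phi_{a(Y)}(\Theta)$, jointly with the sample, and (6) holds.*

*Proof.* Write $\omega(\sigma)=(1+\sigma)^{-1-\beta}$.

*Step 1: definition of $\Phi_\alpha$.* Let $\eta_\alpha(\sigma,\theta)$ be the first coordinate of
$$b=M\big(\varphi(u)(1+\alpha\cos(\theta+\sigma\hat u))\big). \tag{7}$$
By Lemmas A.1 and A.2, $\|b\|\le C|\alpha|\omega(\sigma)$ and
$$|\eta_\alpha(\sigma,\theta)-\eta_{\alpha'}(\sigma,\theta')|\le C|\alpha e^{i\theta}-\alpha'e^{i\theta'}|\,\omega(\sigma).$$
Since $\omega$ is integrable, the equation
$$\vartheta(\sigma)=\theta+\int_\sigma^\infty\eta_\alpha(r,\vartheta(r))\,dr \tag{8}$$
has a unique solution. It depends continuously on $(\alpha,\theta)$ and commutes with shifts by $2\pi$. Set $\Phi_\alpha(\theta)=\vartheta(0)$. Then $\Phi_0$ is the identity, and
$$\Phi_\alpha(\theta)=\theta+\int_0^\infty\eta_\alpha(\sigma,\theta)\,d\sigma+O(\alpha^2).$$

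*Step 2: the gain.* The optimality condition for (7) is
$$\mathbb E\,\psi(G-b)+\alpha\,\mathbb E[\psi(G-b)\cos(\theta+\sigma\hat G)]=0 .$$
The function $\hat\psi$ is odd in the first coordinate and even in the others. We expand the first term, which is smooth in $b$, and use the translation bound (13) in the second. This gives
$$\mathbb E[\hat G\hat\psi(G)]\,\eta_\alpha(\sigma,\theta)=-\alpha\sin\theta\;\mathbb E[\hat\psi(G)\sin\sigma\hat G]+O(\alpha^2\omega(\sigma)).$$
The last expectation is integrable in $\sigma$ by Lemma A.2. Inserting a factor $e^{-\delta\sigma}$ and using monotone convergence, we find
$$\int_0^\infty\mathbb E[\hat\psi(G)\sin\sigma\hat G]\,d\sigma=\lim_{\delta\searrow0}\mathbb E\,\frac{\hat G\hat\psi(G)}{\delta^2+\hat G^2}=\mathbb E[w(G)].$$
This proves $\kappa<\infty$ and (6).

*Step 3: early times.* Let $v^k,Z^k$ belong to $P_k$ and $v,Z$ to $P$, with the same initial point, and put $y=Z_1$. Up to normalization, the perturbation adds to $q_{t,x}(u)$ the term
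$$\varphi_t(u)\,(aF)(m_t(x)+su)\cos(k\hat m_t(x)+ks\hat u).$$
Lemmas A.1 and A.2 give $\|v^k_t(x)-v_t(x)\|\le C\omega(ks)$ uniformly in $x$. Since $v$ is Lipschitz, Gronwall's inequality yields
$$k\|Z^k_t-Z_t\|\le C(1+ks)^{-\beta}. \tag{9}$$
In particular, $Z_1^k\to y$.

*Step 4: late times.* For $t=1-\sigma/k$ define
$$\vartheta_k(\sigma)=k\hat y+k(\hat Z^k_t-\hat Z_t),$$
so that $\vartheta_k(0)=k\hat Z^k_1$. Fix $\Lambda>0$. Uniformly for $\sigma\le\Lambda$, we have $Z_t=y-sy+O(s^2)$, and both $c_t(Z_t^k)$ and $v_t(Z_t)$ equal $y+O(1/k)$. Hence $k\hat m_t(Z^k_t)=\vartheta_k(\sigma)+O(1/k)$.

The perturbed weight function in (4), evaluated at $x=Z^k_t$, therefore differs from
$$F(y)\varphi(u)\big(1+a(y)\cos(\vartheta_k(\sigma)+\sigma\hat u)\big)$$
by $o(1)$ in $L^1((1+\|u\|)du)$. Lemma A.1 gives
$$\vartheta_k'=-\eta_{a(y)}(\sigma,\vartheta_k)+o(1)\quad\text{uniformly on }[0,\Lambda].$$

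Compare $\vartheta_k$ with the solution of (8) for $\alpha=a(y)$ and $\theta=k\hat y$. By (8) and (9), they differ by $O(\Lambda^{-\beta})$ at $\sigma=\Lambda$. The Gronwall factor on $[0,\Lambda]$ is at most $\exp(C\int_0^\infty\omega)$. Letting first $k$ and then $\Lambda$ tend to infinity shows that
$$k\hat Z^k_1-\Phi_{a(y)}(k\hat y)\to0\quad\text{in }\mathbb T$$
for every initial point.

Finally, $Y$ has a density, so $(Y,k\hat Y\bmod2\pi)\to(Y,\Theta)$ in law by the Riemann–Lebesgue lemma. The continuous mapping theorem completes the proof. ∎

**Corollary (3.2).** *The limiting Wasserstein ratio is at least $\kappa-O(\alpha)$.*

*Proof.* Both $P_k$ and $P$ are products and differ only in the first factor. Integration by parts shows that the distribution functions of these factors differ by $(\alpha/k)(2\pi)^{-1/2}e^{-x^2/2}\sin kx$, up to $O(k^{-2})$ in $L^1$. Thus $kW_1(P_k,P)\to2\alpha/\pi$.

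Let $d(\theta)=\operatorname{dist}(\theta,2\pi\mathbb Z)$. Testing with the $1$-Lipschitz function $d(k\hat y)/k$ and using (6) gives
$$\liminf_k kW_1(\rho[P_k],P)\ge\mathbb E\big[d(\Theta)-d(\Phi_\alpha(\Theta))\big]=\frac{2\kappa\alpha}{\pi}+O(\alpha^2).\qquad∎$$

**Theorem (4.1).** *We have $B(P,\epsilon)\ge1-(1-\epsilon)^{2\kappa-1}$.*

*Proof.* We first describe a construction that is also used for Theorem 4.2. Fix $0<\epsilon'<\epsilon$ and amplitudes $0\le\alpha_0<\alpha_1\le\frac12$. On $\mathbb T^j$ define
$$R_j^\alpha=\prod_{i\le j}(1+\alpha\cos\theta_i),\qquad \Pi_j=(1-\epsilon')R_j^{\alpha_0}+\epsilon'R_j^{\alpha_1},\qquad\gamma_j=\frac{\epsilon'R_j^{\alpha_1}}{\Pi_j}.$$
Then $\Pi_0=1$ and
$$\Pi_j=\Pi_{j-1}(1+a_j\cos\theta_j),\qquad a_j=(1-\gamma_{j-1})\alpha_0+\gamma_{j-1}\alpha_1 .$$
By Lemma A.3, the phases generated from the target with weight $\Pi_J$ approach the chain $\Xi_j=\Phi_{a_j}(\Theta_j)$. We evaluate $\Pi_j,\gamma_j,a_j$ along this chain, with natural filtration $(\mathcal F_j)$. By (6),
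$$\mathbb E[\cos\Xi_j\mid\mathcal F_{j-1}]=\tfrac12\kappa a_j+O(a_j^2),\qquad\mathbb E[\cos^2\Xi_j\mid\mathcal F_{j-1}]=\tfrac12+O(a_j). \tag{10}$$

Now take $\alpha_0=0$, so that $a_j=\alpha_1\gamma_{j-1}$, and fix $0<r<2\kappa-1$. Taylor expansion and (10) give
$$\mathbb E[\Pi_j^{-r}\mid\mathcal F_{j-1}]=\Pi_{j-1}^{-r}\Big(1-\frac r4(2\kappa-1-r)a_j^2+O(a_j^3)\Big).$$
For small $\alpha_1$, the last factor is at most $1-ca_j^2$ with $c>0$. Hence $\Pi_j^{-r}$ is a positive supermartingale, it converges, and $\sum_j\Pi_j^{-r}\gamma_j^2<\infty$ almost surely.

If $\Pi_j\not\to\infty$, it follows that $\gamma_j\to0$, and so $\Pi_j=(1-\epsilon')/(1-\gamma_j)\to1-\epsilon'$. Fatou's lemma gives $1\ge(1-\epsilon')^{-r}\,\mathbb P(\Pi_j\not\to\infty)$, that is,
$$\mathbb P(\Pi_j\to\infty)\ge1-(1-\epsilon')^r .$$

Fix $\delta>0$ and consider the test function $\min(1,\delta\Pi_J)$. For large $J$, its mean along the chain is at least $1-(1-\epsilon')^r-\delta$. Under uniform phases its mean is at most $\delta$.

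Choose the frequencies by Lemma A.3, and let $P^{\rm cont}\propto\Pi_J(\mathbf k\hat y)P(dy)$. Since $\Pi_J\ge1-\epsilon'$ and the normalizing constant tends to one, we can arrange that this is an $\epsilon$-contamination and that
$$\operatorname{TV}(\rho[P^{\rm cont}],\rho[P])\ge1-(1-\epsilon')^r-3\delta .$$
Let $\delta\to0$, $\epsilon'\to\epsilon$ and $r\to2\kappa-1$. ∎

**Theorem (4.2).** *The laws $P$, $\rho[P]$ and $\rho[P^{\rm cont}]$ can be pairwise almost singular.*

*Proof.* Use the preceding construction with $\alpha_0=\alpha$ and $\alpha_1=\kappa\alpha$, where $\alpha$ is small. Set
$$P\propto R_J^{\alpha}(\mathbf k\hat y)g(y)\,dy,\qquad P^{\rm cont}\propto\Pi_J(\mathbf k\hat y)g(y)\,dy .$$
As before, $P^{\rm cont}$ is an $\epsilon$-contamination of $P$ once the normalizing constants are close to one.

Along the chain, the increments of $\log\frac{\gamma_j}{1-\gamma_j}$ are $\log\frac{1+\alpha_1\cos\Xi_j}{1+\alpha_0\cos\Xi_j}$. They are bounded. By (10) and $a_j\ge\alpha$, their conditional means are
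$$(\alpha_1-\alpha_0)\Big(\frac{\kappa a_j}2-\frac{\alpha_0+\alpha_1}4\Big)+O(\alpha^3)\ge\frac{(\kappa-1)^2\alpha^2}4-O(\alpha^3)>0 .$$
The strong law for bounded martingale differences gives $\gamma_j\to1$, and hence $a_j\to\kappa\alpha$.

Consider $J^{-1}\sum_{j\le J}\cos\theta_j$ under the limiting phase laws that Lemma A.3 assigns to $P$, $\rho[P]$ and $\rho[P^{\rm cont}]$. By the same strong law, it converges respectively to the constants
$$\tfrac12\alpha,\qquad\tfrac12\kappa\alpha+O(\alpha^2),\qquad\tfrac12\kappa^2\alpha+O(\alpha^2).$$
These are distinct for small $\alpha$. For large $J$, continuous $[0,1]$-valued functions of this average therefore separate each pair of laws by at least $1-\delta/2$. Choosing $\mathbf k$ by Lemma A.3 finishes the proof. ∎

**Theorem (4.3).** *For the one-dimensional median, the generated phase tends to zero.*

*Proof.* We use the notation of Lemma A.4 and write $d(\theta)=\operatorname{dist}(\theta,2\pi\mathbb Z)$. It suffices to consider initial points in a fixed bounded interval. Their trajectories stay in a bounded interval independent of $k$.

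The map $K(\chi)=\chi+\alpha\sin\chi$ fixes $\pi\mathbb Z$ and has $K'\ge\frac12$. By (15),
$$\chi=K^{-1}(\vartheta)+O(E),\qquad\frac{d\vartheta}{d\tau}=-\alpha\sin K^{-1}(\vartheta)+O(E).$$
The function $\lambda$ in (14) has minimum $-\alpha/(1+\alpha)$, while $\lambda(\pi)=\alpha/(1-\alpha)>\alpha$. Fix $\delta>0$ so small that $\lambda\ge\alpha$ within distance $3\delta$ of $\pi$.

On the window $\Lambda/k\le s\le(\Lambda k)^{-1/2}$ we have $E=O(1/\Lambda)$. We fix $\Lambda$ so large that two properties hold there:

- Whenever $d(\vartheta)\in[\delta,\pi-\delta]$, it decreases in $\tau$ at a rate of at least some $c>0$.
- Whenever $d(\vartheta)\ge\pi-\delta$, we have $\lambda(\chi)\ge\alpha$.

Call an initial point *bad* if $d(\vartheta)>\delta$ at $s=\Lambda/k$. By the first property, a bad trajectory has $d(\vartheta)\ge\pi-\delta$ throughout the window, except during a final $\tau$-interval of length at most $\pi/c$.

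The window and the period before it both have length $\frac12\log k+O(1)$ in $\log(1/s)$. By (14), a bad trajectory therefore satisfies, at $s=\Lambda/k$,
$$\log\frac{\partial Z_t^k}{\partial Z_0}=\int_{\Lambda/k}^1\lambda(\chi)\frac{ds}s+O(1)\ge\frac12\Big(\alpha-\frac\alpha{1+\alpha}\Big)\log k-O(1).$$
The right side tends to infinity. The flow is injective and maps our interval into a fixed bounded set, so the Lebesgue measure of the bad points tends to zero.

It remains to treat $s\le\Lambda/k$. There $km_t(Z^k_t)=\vartheta+O(1/k)$, so Lemma A.1 gives
$$\frac{d\vartheta}{dt}=\frac kt\big(\eta_\alpha(\sigma,\vartheta)+o(1)\big)$$
uniformly, with $\eta_\alpha$ defined by (7). Moreover,
$$\int\operatorname{sgn}(u)\varphi(u)\big(1+\alpha\cos(\theta+\sigma u)\big)du=-2\alpha\sin\theta\int_0^\infty\varphi(u)\sin\sigma u\,du .$$
The last integral is nonnegative because $\varphi$ decreases on $[0,\infty)$. Hence $\eta_\alpha(\sigma,\theta)\sin\theta\le0$, and $\eta_\alpha$ vanishes when $\sin\theta=0$. Thus $d(\vartheta)$ grows by at most $o(1)$ in this last period. Since $\vartheta=kZ^k_1$ at $t=1$ and $\delta$ was arbitrary, the first claim follows.

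For the second claim take $\alpha=\epsilon/2$. The set $\{y:d(ky)<\delta\}$ has probability tending to $1$ under $\rho[P_k]$ and to $\delta/\pi$ under $\rho[P]$. ∎

**Corollary (4.4).** *Breakdown occurs among Gaussian targets in every dimension.*

*Proof.* Apply Theorem 4.3 to $\mathcal N(0,1)$ with $\alpha=\epsilon/2$. Fix $k$ and an open set $A$ with $\rho[P_k](A)>1-\delta$ and $\mathcal N(0,1)(A)<\delta$. Consider the target $P_k\otimes\mathcal N(0,\xi^2I_{n-1})$ for $0<\xi\le1$, which is an $\epsilon$-contamination of a Gaussian.

For the coordinatewise loss and $\xi=1$, the first coordinate follows the one-dimensional flow. This proves the second claim.

For the Euclidean loss, $q_{t,x}$ is the product of its one-dimensional counterpart and a centered Gaussian of variance $\zeta_t^2=\xi^2/(s^2+t^2\xi^2)\le2$ per coordinate. By symmetry, its median lies on the first axis. On that axis, the objective differs from the one-dimensional objective by at most $C\zeta_t$.

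The one-dimensional objective is coercive and locally strongly convex, uniformly in $(t,x)$, by the proof of Lemma A.1. The two minimizers therefore differ by at most $C\sqrt{\zeta_t}$. Since $\int_0^1\sqrt{\zeta_t}\,dt\to0$ as $\xi\to0$, Gronwall's inequality shows that the first coordinate of the flow converges to the one-dimensional flow. For small $\xi$, the set $A\times\mathbb R^{n-1}$ thus gives a bias above $1-2\delta$. ∎

**Theorem (4.5).** *The stopped flow satisfies the stated upper bound, and a matching lower bound for $n=1$.*

*Proof of the upper bound.* Constants depend only on $n$. Let $p_t$ be the density of $\mathcal N(0,(t^2+s^2)I)$. It equals $\rho_t[P]$ and solves the continuity equation for $c_t$.

Expectations below refer to $X_1\sim Q$. Let $r_t$ be $\epsilon/(1-\epsilon)$ times the density of $X_t$ in this model, and put
$$U=V-c_t(X_t)=\frac{sX_1-tX_0}{t^2+s^2}.$$
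The contaminated field is $v_t=c_t+b$, where $b$ is the geometric median of $p_t\varphi_t+r_t\operatorname{Law}(U\mid X_t=x)$.

Suppose that $r_t(x)\le p_t(x)/2$, and let $L=\ell*\varphi_t$. Optimality gives $\|\nabla L(b)\|\le r_t/p_t\le\frac12$. Since $\|\nabla L\|\to1$ at infinity, uniformly in $t$, the vector $b$ is bounded. Strong convexity then gives $\|b\|\le Cr_t/p_t$.

Let $H_0(b)$ and $S_0(b)$ be the matrices in (5) for the weight $\varphi_t$, evaluated at $b$. Up to a common factor,
$$H\succeq p_tH_0(b),\qquad S=p_tS_0(b)+S_Q,$$
where $S_0,S_Q\succeq0$ and $\operatorname{tr}S_Q=r_t\mathbb E[\|U-b\|\mid x]$. The function $\operatorname{tr}(H_0^{-1}S_0)$ is Lipschitz on bounded sets. Subtracting the traces of (5) for the two fields gives the one-sided bound
$$p_t\operatorname{div}b\le\frac Cs\,r_t\,\mathbb E[1+\|U\|\mid x]. \tag{11}$$

Differentiating the Gaussian kernel in $r_t$ gives
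$$\nabla r_t=-\frac{r_t}s\mathbb E[X_0\mid x],\qquad(\partial_t+c_t\cdot\nabla)r_t=\frac{r_t}s\mathbb E[n+\langle X_0,U\rangle\mid x].$$
Set $h=p_t-2r_t-\epsilon^2$. On $\{h>0\}$ we have $r_t\le p_t/2$ and $\|x\|\le D:=C\sqrt{\log(1/\epsilon)}$. There,
$$\partial_th+\operatorname{div}(hv_t)=h\operatorname{div}b+b\cdot\nabla h-2(\partial_t+c_t\cdot\nabla)r_t-(2r_t+\epsilon^2)\operatorname{div}c_t .$$
By (11), the bound on $b$ and the formula for $U$, this is at most
$$Cr_t\,\mathbb E\Big[D+\frac{(1+\|X_0\|)^2}s+(1+\|X_0\|)\|X_1\|\,\Big|\,x\Big]+C\epsilon^2. \tag{12}$$

The event $\|X_{t'}\|\le D$ implies $t'\|X_1\|\le D+\|X_0\|$. Hence
$$\int_0^1\|X_1\|\mathbf 1\{\|X_{t'}\|\le D\}\,dt'\le D+\|X_0\| .$$
The integral of (12) over $\|x\|\le D$ and times up to $t$ is therefore at most $C\epsilon(D+\log\frac1s)$.

Write $\rho_t$ for the density of the contaminated flow, and $\mathcal J_t$ for its Jacobian determinant. Along each trajectory, $\rho_t\mathcal J_t$ is constant. For almost every time, $h_+\mathcal J_t$ has derivative $\mathbf 1_{\{h>0\}}(\partial_th+\operatorname{div}(hv_t))\mathcal J_t$. Since $h_+\le\rho_0$ initially, a change of variables gives
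$$\int(h_+-\rho_t)_+\le C\epsilon\big(D+\log\tfrac1s\big).$$
Finally, $p_t-h_+\le2r_t+\epsilon\sqrt{p_t}$, which has integral $O(\epsilon)$. The bound follows because $\operatorname{TV}(\rho_t,p_t)=\int(p_t-\rho_t)_+$.

*Proof of the lower bound.* Put $s_0=1-t$, $k=s_0^{-5/4}$ and $\alpha=\epsilon/2$, and use the contamination $P_k$. We may assume that $\Delta:=B_t(P,\epsilon)\le\frac18$.

Consider the window $s_0=k^{-4/5}\le s\le k^{-3/5}$, whose $\tau$-length is at least $\frac14\log(1/s_0)$. By (15),
$$\frac d{d\tau}\mathbb E\cos\vartheta=\alpha\,\mathbb E\sin^2\vartheta+O(\alpha^2+\mathbb E[E]),\qquad\int\mathbb E[E]\,d\tau=O(k^{-1/5})=O(\epsilon).$$
For the clean flow, $\vartheta$ is a centered Gaussian of variance at least $k^2$. For small $\epsilon$, the contaminated flow therefore satisfies $\mathbb E\sin^2\vartheta\ge\frac13$ and $|\mathbb E\cos\vartheta|\le2\Delta+\epsilon$ throughout the window. Integrating gives
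$$4\Delta+C\epsilon\ge\frac\alpha{16}\log\frac1{s_0}.$$
Since $\log(1/s_0)\ge4\log(1/\epsilon)$, the term $C\epsilon$ can be absorbed. ∎

**Lemma A.1.** *Let $q_-\le q_+$ be positive multiples of Gaussian densities. There are $r_0,C$ such that, for all measurable $q,q'$ between $q_-$ and $q_+$, the minimizer $M(q)$ is unique, $\|M(q)\|\le r_0$, and*
$$\|M(q)-M(q')\|\le C\sup_{\|b\|\le r_0}\Big\|\int\psi(u-b)(q-q')(u)\,du\Big\| .$$

*Proof.* Let $L_q(b)=\int\ell(u-b)q(u)\,du$. We have $L_q\ge L_{q_-}$, which is coercive, and $L_q(0)\le L_{q_+}(0)$. This gives $r_0$.

In every direction, the second distributional derivative of $\ell$ is a nonnegative measure. It is nonzero because $\ell$ is coercive. Hence the smooth function $L_{q_-}$ has a positive definite Hessian everywhere. Since $L_q-L_{q_-}$ is convex, $L_q$ is strongly convex on bounded sets, uniformly in $q$. With $b'=M(q')$ we obtain
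$$c\|M(q)-b'\|\le\|\nabla L_q(b')\|=\|\nabla L_q(b')-\nabla L_{q'}(b')\|.\qquad∎$$

**Lemma A.2.** *Every loss satisfies, for $b$ in a bounded set,*
$$\int_{\|v-x\|\le1}\|\psi(v+b)-\psi(v)\|\,dv\le C\|b\|(1+\|x\|). \tag{13}$$
*Suppose that (2) holds and that $A$ and its first two derivatives are bounded by a fixed multiple of a Gaussian density. Then, uniformly for bounded $b$ and $\sigma\ge0$,*
$$\Big\|\int\psi(u-b)A(u)e^{i\sigma\hat u}\,du\Big\|\le C(1+\sigma)^{-1-\beta}.$$

*Proof.* The distributional derivative $D\psi$ is a positive semidefinite matrix of measures, so it is controlled by its trace $\operatorname{div}\psi$. Testing against a cutoff function shows that its mass on a ball of fixed radius around $x$ is $O(1+\|x\|)$. This gives (13).

The second bound is immediate for $\sigma<\pi$. Otherwise put $h=\pi/\sigma$, let $\delta_\pm$ be the differences with steps $\pm he_1$, and let $\delta^2=\delta_++\delta_-$. Replacing $\psi(\cdot-b)A$ by its second difference multiplies the integral by $-4$. Suppressing the shift by $b$, we have
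$$\delta^2(\psi A)=A\,\delta^2\psi+\psi\,\delta^2A+\delta_+\psi\,\delta_+A+\delta_-\psi\,\delta_-A .$$
Cover $\mathbb R^n$ by unit balls and use the Gaussian decay. The first term has $L^1$ norm $O(h^{1+\beta})$ by (2). The others have $L^1$ norm $O(h^2)$ by (13) and the bounds on $A$. ∎

**Lemma A.3.** *Assume (2). Let $P$ be regular and let $a_j:\mathbb T^{j-1}\to[-\frac12,\frac12]$ be smooth. Put*
$$\Pi(\theta)=\prod_{j\le J}\big(1+a_j(\theta_1,\dots,\theta_{j-1})\cos\theta_j\big),\qquad P_{\mathbf k}\propto\Pi(\mathbf k\hat y)P(dy),$$
*where $\mathbf k=(k_1,\dots,k_J)$. In the iterated limit $\lim_{k_1\to\infty}\cdots\lim_{k_J\to\infty}$, the normalizing constant tends to one. The law of $\mathbf k\hat y\in\mathbb T^J$ converges weakly:*

- *under $P$ and under $\rho[P]$, to the uniform law;*
- *under $P_{\mathbf k}$, to the law with density $\Pi$;*
- *under $\rho[P_{\mathbf k}]$, to the law of $\Xi_j=\Phi_{a_j(\Xi_1,\dots,\Xi_{j-1})}(\Theta_j)$, $j\le J$, with independent uniform $\Theta_j$.*

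*Proof.* All claims but the last follow by repeated use of the Riemann–Lebesgue lemma.

For the last, fix $k_1,\dots,k_{J-1}$. The target built from the first $J-1$ factors is regular. Apply Theorem 3.1 to it, with amplitude $a_J(k_1\hat y,\dots,k_{J-1}\hat y)$. As $k_J\to\infty$, a continuous test function $\zeta$ on $\mathbb T^J$ is replaced by the continuous function
$$\theta\mapsto\mathbb E\,\zeta\big(\theta,\Phi_{a_J(\theta)}(\Theta_J)\big)\quad\text{on }\mathbb T^{J-1}.$$
Induction on $J$ completes the proof. ∎

Any finite collection of these limits can be approximated simultaneously by choosing $k_1$, then $k_2$, and so on.

**Lemma A.4.** *In the setting of Theorem 4.3, let $\sigma=ks\ge1$ and $\chi=kx+\sigma v^k_t(x)$. Then*
$$s\,\partial_xv_t^k(x)=\lambda(\chi)+O(s+1/\sigma),\qquad\lambda(\chi)=\frac{-\alpha\cos\chi}{1+\alpha\cos\chi}. \tag{14}$$
*Along a trajectory put $\vartheta=kZ^k_t/t$, $\tau=\log(t/s)$ and $E=1/\sigma+ks^2(1+|Z_0|)$. For $t\ge\frac12$,*
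$$\frac{d\vartheta}{d\tau}=\chi-\vartheta=-\alpha\sin\chi+O(E). \tag{15}$$
*Moreover, $|Z_t^k|\le C(1+|Z_0|)$ on $[0,1]$. All constants depend only on $P$.*

*Proof.* Let $q=q_{t,x}$ belong to $P$, and put $b_0=v_t(x)-c_t(x)$ and $b=v_t^k(x)-c_t(x)$. Both are uniformly bounded by Lemma A.1, which gives the bound on $Z^k$. The function $q$ is uniformly bounded below on bounded sets, and $q,q',q''$ have uniform Gaussian bounds.

Integrating by parts twice on each side of $b$, the median equation becomes
$$0=\int\operatorname{sgn}(u-b)q(u)\big(1+\alpha\cos(\chi+\sigma(u-b))\big)du=-2\int_{b_0}^bq-\frac{2\alpha}\sigma q(b)\sin\chi+O(\sigma^{-2}).$$
This first gives $b-b_0=O(1/\sigma)$, and then
$$\sigma(b-b_0)=-\alpha\sin\chi+O(1/\sigma).$$
Direct calculation shows that $d\vartheta/d\tau=\sigma(v^k_t(Z^k_t)-Z^k_t/t)=\chi-\vartheta$. Since $v_t(x)=x/t+O(s(1+|x|))$ for $t\ge\frac12$, we obtain (15).

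For the perturbed target, the quantities in (5) are, up to a common factor,
$$H=2q(b)(1+\alpha\cos\chi),\qquad S=\int|u-b_0|q(u)\,du+O(1/\sigma).$$
Comparison with (5) for $P$ yields
$$1+s\,\partial_xv^k_t=\frac{(1+s\,\partial_xv_t)(1+O(1/\sigma))}{1+\alpha\cos\chi}.$$
Since $\partial_xv_t$ is bounded, (14) follows. ∎

## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- L. P. Barnes, A. Dytso, J. Liu and H. V. Poor. $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129, 2023.
- A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.
- P.-H. Heilmann and P. Ochs. Euclidean distance-based Flow Matching. arXiv:2610.18534, 2026.
- D. Z. Huang, J. Huang and Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.
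- P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.
- A. Khrapov, V. Popov, T. Sadekova, A. Yermekova and M. Kudinov. Improving diffusion models's data-corruption resistance using scheduled pseudo-Huber loss. arXiv:2403.16728, 2024.
- M. C. Kurucu, E. Englesson and H. Azizpour. Robust Flow Matching under target corruption and label noise. arXiv:2611.13324, 2026.
- L. Li and Y. Dong. Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521, 2026.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow Matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- C. Scarvelis and J. Solomon. Sensitivity analysis for diffusion models. arXiv:2509.23092, 2025.
- W. Song et al. L1 sample flow for efficient visuomotor learning. arXiv:2511.17898, 2025.
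- A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, second edition, 1959.
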